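\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Feedback control of Lagrange multipliers\\ solves the semidefinite relaxation for all gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what proportional-integral (PI) control of Lagrange multipliers computes on a nonconvex, nonsmooth problem. The cost is a quadratic plus a possibly nonconvex function with compact domain. The constraints are quadratic equations, some combination of which has a positive definite Hessian. The plant evolves in the original variables and is perturbed by arbitrarily small noise. For all positive gains and all initial states, the empirical mean and covariance of the state satisfy the constraints of the semidefinite relaxation up to an error $O(t^{-1/2})$, or reveal that it is infeasible. Their expected cost is optimal up to an additive constant that does not grow when the cost is scaled. We assume no constraint qualification, tightness, rank condition, or separation of time scales. The state converges in time-averaged mean square if and only if the relaxed constraints determine it. The Euler discretization solves every semidefinite program with a bounded feasible set to accuracy $\varepsilon$ with a rank-one iterate, in a number of steps polynomial in $1/\varepsilon$ and the magnitude of the data. The class of constraints cannot be enlarged by any nonquadratic function.
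\end{abstract}

\section{Introduction}\label{sec:intro}
Controlled multipliers optimization (CMO) \cite{cmo} regards the gradient flow of a Lagrangian as a plant, with the multipliers as inputs and the constraint residuals as outputs. Cerone, Fosson, Pirrera, Re, and Regruto \cite{source} extend it to nonsmooth costs through the proximal augmented Lagrangian of \cite{dhingra}, and call the result Prox-CMO. They analyze strongly convex problems with affine constraints. However, one of their experiments lies far outside this setting. With a rounding map as proximal operator, and with more nonlinear equations than unknowns, the closed loop solves a small Sudoku from random initial states. Similar feedback is used to destabilize local minima in analog Ising machines \cite{leleu}.

The available theory does not explain this behavior. The global results in \cite{cent,ozaslan,pid,sppid} concern convex problems. For nonconvex problems, the guarantees are local \cite{cmo,ren}, or they provide stationary points under regularity conditions on the constraints \cite{zhang,zhu}. The analyses of the related Douglas--Rachford iteration and flow on discrete sets in \cite{tovey,lal} are also local. The main obstacle is that the squared residual of a puzzle, or of a localization problem, can have strict local minima that are not solutions. Proportional action alone stops there.

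We show that, for quadratic constraints, integral action makes the loop solve a convex problem: the semidefinite relaxation of Shor \cite{shor}, with the nonsmooth term replaced by its convex envelope. The loop never stores a matrix variable. That role is played by the covariance of the trajectory over time.

We make three contributions. First, we prove this statement for every choice of gains, with polynomial bounds, whether or not the relaxation is tight or feasible (Theorem~\ref{th:main}). Some noise is necessary, but in the smooth undisturbed case the bounds depend only polylogarithmically on its amplitude. Second, we identify the limits of the method. A linear function of the state converges exactly when the relaxed constraints determine it (Theorem~\ref{th:iff}), and any nonquadratic function can be used to trap the loop (Proposition~\ref{pr:trap}). Third, we transfer the bounds to the explicit discretization, which is noisy gradient descent--ascent on the augmented Lagrangian (Theorem~\ref{th:euler}).

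\subsubsection*{Organization}
Section~\ref{sec:problem} defines the problem, the loop, and the relaxation. Section~\ref{sec:approach} constructs a storage function, and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:limits} and~\ref{sec:euler} treat the convergence of the state and the discretization. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conc} closes with open questions.

\subsubsection*{Notation}
Norms are Euclidean for vectors and spectral for matrices, and $\langle A,\Sigma\rangle\doteq\tr(A\Sigma)$. The Jacobian of $h$ is $J_h$, and $\bar g$ is the closed convex envelope of $g$. The process $B$ is a standard Brownian motion in $\R^n$ with respect to a filtration $(\mathcal F_s)$.

\section{Problem statement and background}\label{sec:problem}
We study
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ f(x)+g(Tx)\quad\text{s.t.}\quad h(x)=0,
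\end{equation}
where $T\in\R^{p\times n}$ and, for symmetric matrices $A_0,\dots,A_m$ of any signature,
\[
 f(x)=\tfrac12x^\top A_0x+a_0^\top x,\qquad
 h_j(x)=\tfrac12x^\top A_jx+a_j^\top x+c_j,\quad j=1,\dots,m.
\]
We allow $p=0$, in which case all terms involving $g$ and $T$ are absent. The following assumptions are in force except in Proposition~\ref{pr:trap}.

\begin{assumption}\label{as:g}
The function $g:\R^p\to\R\cup\{+\infty\}$ is lower semicontinuous. Its domain $\mathcal C$ is nonempty and compact, and $g$ is bounded on $\mathcal C$.
\end{assumption}

\begin{assumption}\label{as:h}
There is $\nu^\circ\in\R^m$ such that $\sum_{j=1}^m\nu^\circ_jA_j\succeq I$.
\end{assumption}

The set $\mathcal C$ may be finite. The controller does not know $\nu^\circ$. If the points of interest have norm at most $R$, Assumption~\ref{as:h} can be enforced by adding a variable $x_0$ and the equation $\|x\|^2+x_0^2=R^2$.

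\subsection{The closed loop}
For $\mu>0$, let $\prox_{\mu g}(v)$ be the set of minimizers of $g(w)+\|w-v\|^2/(2\mu)$. The plant has inputs $\alpha,\lambda$ and output $y=(y_1,y_2)$:
\begin{equation}\label{eq:plant}
\mathcal P:\;\begin{cases}
 \dd x=(b+d)\,\dd t+\sigma\,\dd B,\\
 b=-\nabla f(x)-T^\top(\alpha+y_1/\mu)-J_h(x)^\top\lambda,\\
 y_1=Tx-w,\qquad w\in\conv\prox_{\mu g}(Tx+\mu\alpha),\\
 y_2=h(x).
\end{cases}
\end{equation}
Here $\sigma>0$, and $d$ is an arbitrary disturbance with $\|d\|\le\bar d$. The vector $\alpha+y_1/\mu$ is the gradient of the Moreau envelope of $g$ at $Tx+\mu\alpha$ wherever that gradient exists. The convex hull accounts for ties, following Filippov's convention. The controller has state $u=(\beta,\nu)$:
\begin{equation}\label{eq:control}
 \alpha=\beta+\kappa Tx,\qquad \lambda=\nu+k_py_2,\qquad \dot u=k_iy,
\end{equation}
with arbitrary $k_p,k_i>0$ and $\kappa\in\R$. Using one integral gain for both outputs loses no generality, since $h$ can be rescaled.

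Our results hold for every weak solution with a deterministic initial state and progressively measurable $w$ and $d$. For $d=0$, such solutions exist up to a possible explosion time, which Theorem~\ref{th:main} excludes. Indeed, $\conv\prox_{\mu g}$ is the subdifferential of the convex Lipschitz function $(\mu g+\frac12\|\cdot\|^2)^*$. Each continuous path $x$ therefore determines $u$ uniquely and causally, and Girsanov's theorem applies.

For $\sigma=0$, $d=0$, and $T=I$, the loop is the dynamic Prox-CMO of \cite{source} with gains $k_2=k_1-k_3<0$. This relation holds in all three experiments of that paper and gives $\dot\alpha=-k_1\dot x-k_2y_1/\mu$. The case $p=0$ is the PI loop of \cite{cmo}. It also contains the static Prox-CMO of \cite{source}: take $\|x\|^2/(2\mu)$ as the cost and treat the bounded proximal term as $d$.

\subsection{The semidefinite relaxation}
A \emph{relaxed point} is a triple $\pi=(\xi,\Sigma,z)$ with $\xi\in\R^n$, $\Sigma\succeq0$, and $z\in\conv\mathcal C$. For a quadratic function $\varphi$, put
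\[
 \pi[\varphi]\doteq\varphi(\xi)+\tfrac12\langle\nabla^2\varphi,\Sigma\rangle.
\]
This is the mean of $\varphi$ under any distribution with mean $\xi$ and covariance $\Sigma$. The output and the cost of $\pi$ are
\[
 Y(\pi)\doteq(T\xi-z,\ \pi[h]),\qquad F(\pi)\doteq\pi[f]+\bar g(z).
\]
In the coordinates $(\xi,\Sigma+\xi\xi^\top,z)$, the relaxed points form a convex set, $Y$ is affine, and $F$ is convex. Evaluating $\pi[\nu^{\circ\top}h]$ gives
\begin{equation}\label{eq:proper}
 \|\xi\|^2+\tr\Sigma\le C(1+\|Y(\pi)\|)
\end{equation}
for a constant $C$. Hence the range of $Y$ is closed and convex.

\begin{definition}
Let $\bar y$ be the point of least norm in the range of $Y$. The \emph{relaxed feasible set} and the \emph{relaxed value} are
\[
 \mathcal R\doteq\{\pi:Y(\pi)=\bar y\},\qquad F^\star\doteq\min_{\pi\in\mathcal R}F(\pi).
\]
\end{definition}

If \eqref{eq:problem} is feasible, then $\bar y=0$ and $F^\star$ is a lower bound on its value. If $\bar y\ne0$, the inequality $\bar y^\top Y\ge\|\bar y\|^2$ certifies that \eqref{eq:problem} is infeasible.

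The \emph{empirical point} $\pi_t$ of a trajectory consists of the mean of $x$, the covariance of $x$, and the mean of $w$ over the time interval $[0,t]$. With $\ell\doteq f(x)+\bar g(w)$,
\begin{equation}\label{eq:emp}
 Y(\pi_t)=\frac1t\int_0^ty\,\dd s=\frac{u(t)-u(0)}{k_it},\qquad
 F(\pi_t)\le\frac1t\int_0^t\ell\,\dd s.
\end{equation}

\subsection{Constants}
Let $R_g\doteq\max_{w\in\mathcal C}\|w\|$. Let $\Gamma\ge2$ be an upper bound on
\[
 n,\ m,\ p,\ \|\nu^\circ\|,\ \|T\|,\ R_g,\ |\kappa|,\ \mu^{\pm1},\ k_p^{\pm1},\ k_i^{\pm1},\ \sigma,\ \bar d,
\]
and on $\|A_j\|,\|a_j\|,|c_j|$ for $j\ge1$. Let $\Gamma'\ge\Gamma$ also bound $\|A_0\|$, $\|a_0\|$, $\sup_{\mathcal C}|g|$, $\|x(0)\|$, and $\|u(0)\|$. We write $C$ and $C'$ for quantities bounded by universal polynomials in $\Gamma$ and $\Gamma'$, respectively. They may change from line to line. In particular, $C$ does not depend on $f$, on the finite values of $g$, or on the initial state. Small noise enters the bounds only through
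\begin{equation}\label{eq:theta}
 \Theta\doteq\log(3+1/\sigma)+D/\sigma,\qquad
 D\doteq\bar d+\|T\|(1/\mu+k_i)R_g.
\end{equation}
In the smooth undisturbed case, $D=0$.

\section{Proposed approach}\label{sec:approach}
The usual storage function of primal-dual dynamics is the squared distance to a saddle point. Without convexity, its derivative contains an indefinite quadratic form whose coefficients are the unbounded multipliers. We cancel this form by adding the squared distance from $\nu$ to the set of multipliers that make the Lagrangian convex.

We first record the only property of the proximal step that we use, apart from $w\in\conv\mathcal C$.

\begin{lemma}\label{le:prox}
Along the closed loop, for every $z\in\conv\mathcal C$,
\begin{equation}\label{eq:prox}
 \bar g(w)-\beta^\top w\le\bar g(z)-\beta^\top z+C(1+\|x\|).
\end{equation}
\end{lemma}
\begin{proof}
A point of $\prox_{\mu g}(Tx+\mu\alpha)$ minimizes
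\[
 g(w)-\beta^\top w+\|w-(1+\mu\kappa)Tx\|^2/(2\mu).
\]
The last term varies by at most $C(1+\|x\|)$ over $\mathcal C$. The functions $g(w)-\beta^\top w$ and $\bar g(w)-\beta^\top w$ have the same minimum, and $\bar g\le g$. This proves \eqref{eq:prox} for proximal points. Convexity of $\bar g$ extends it to their convex hull.
\end{proof}

Define
\[
 S=S(\nu)\doteq A_0+\sum_{j=1}^m\nu_jA_j,\qquad
 \Lambda\doteq\max\{0,-\lambda_{\min}(S)\},\qquad H\doteq S+\Lambda I\succeq0.
\]
Let $\nu^+$ be the projection of $\nu$ onto the closed convex set $\mathcal K\doteq\{\nu:S(\nu)\succeq0\}$, and let $\nu^-\doteq\nu-\nu^+$. We have $\nu+\Lambda\nu^\circ\in\mathcal K$. Moreover, $\Lambda$ is a $C$-Lipschitz function of $\nu$ that vanishes on $\mathcal K$. Therefore,
\begin{equation}\label{eq:cone}
 \|\nu^-\|\le C\Lambda,\qquad\Lambda\le C\|\nu^-\|.
\end{equation}
Fix any $\pi=(\xi,\Sigma,z)\in\mathcal R$. Since $\|\bar y\|\le C$, \eqref{eq:proper} gives $\|\xi\|^2+\tr\Sigma\le C$. Set $e\doteq x-\xi$ and
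\begin{equation}\label{eq:W}
 W(s)\doteq\frac12\|e\|^2+\frac{\|u-k_is\bar y\|^2+\|\nu^-\|^2}{2k_i},\qquad
 N\doteq\frac12\langle H,\Sigma\rangle\ge0.
\end{equation}

\begin{lemma}\label{le:diss}
There is $c\ge1/C$ such that
\begin{equation}\label{eq:diss}
 \dd W\le\bigl[F(\pi)-\ell-N-c\|x\|^4+C(1+\Lambda^{4/3})\bigr]\dd s+\sigma e^\top\dd B.
\end{equation}
\end{lemma}
\begin{proof}
The output $y=Y(x,0,w)$ belongs to the range of $Y$, so $\bar y^\top(y-\bar y)\ge0$. The function $\frac12\|\nu^-\|^2$ is continuously differentiable with gradient $\nu^-$, and $\nu$ has finite variation. By It\^o's formula, the drift of $W$ is at most
\begin{equation}\label{eq:drift}
 e^\top(b+d)+u^\top(y-\bar y)+(\nu^-)^\top h(x)+n\sigma^2/2.
\end{equation}
Let $L(x)\doteq f(x)+\beta^\top Tx+\nu^\top h(x)$. Then
\[
 b+d=-\nabla L(x)-k_pJ_h(x)^\top h(x)+r,\qquad\|r\|\le C(1+\|x\|).
\]
Since $L$ is quadratic with Hessian $S$,
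\[
 \pi[L]=L(x)-e^\top\nabla L(x)+\tfrac12e^\top Se+\tfrac12\langle S,\Sigma\rangle.
\]
By definition,
\begin{align*}
 L(x)&=\ell+u^\top y-\bigl(\bar g(w)-\beta^\top w\bigr),\\
 \pi[L]&=F(\pi)+u^\top\bar y-\bigl(\bar g(z)-\beta^\top z\bigr).
\end{align*}
Lemma~\ref{le:prox} and the identity $\frac12\langle S,\Sigma\rangle=N-\frac12\Lambda\tr\Sigma$ now give
\begin{equation}\label{eq:d1}
 -e^\top\nabla L+u^\top(y-\bar y)\le F(\pi)-\ell-N-\tfrac12e^\top Se+C(1+\|x\|+\Lambda).
\end{equation}

Put $q_j(x)\doteq\frac12x^\top A_jx$ for $j\ge1$. Then $h(x)=q(e)+J_h(\xi)e+h(\xi)$, and
\[
 \tfrac12e^\top Se=\tfrac12e^\top S(\nu^+)e+(\nu^-)^\top q(e)\ge(\nu^-)^\top q(e).
\]
With \eqref{eq:cone}, we obtain the cancellation
\begin{equation}\label{eq:d2}
 (\nu^-)^\top h(x)-\tfrac12e^\top Se\le C\Lambda(1+\|x\|).
\end{equation}

Finally, both $h(x)-q(x)$ and $J_h(x)e-2q(x)$ have norm at most $C(1+\|x\|)$. Assumption~\ref{as:h} gives $\|q(x)\|\ge\|x\|^2/(2\Gamma)$. Thus
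\begin{equation}\label{eq:d3}
 -k_ph(x)^\top J_h(x)e+e^\top r\le-\frac{k_p}{2\Gamma^2}\|x\|^4+C(1+\|x\|)^3.
\end{equation}
Insert \eqref{eq:d1}--\eqref{eq:d3} in \eqref{eq:drift}. By Young's inequality, half of the quartic term absorbs $C\Lambda\|x\|$ and the lower powers of $\|x\|$, at the price of $C(1+\Lambda^{4/3})$.
\end{proof}

\section{Convergence of the empirical moments}\label{sec:main}
It remains to control $\Lambda$, the negative curvature of the Lagrangian. When $\Lambda$ is large, the plant is unstable and noise quickly makes $x$ large. We show that the resulting dissipation $c\|x\|^4$ outweighs the last drift term of \eqref{eq:diss}.

\subsection{The effect of the noise}
In this subsection, $\zeta$ is a stopping time up to which the loop equations hold. The next lemma adapts the two-trajectory argument that Jin et al.\ \cite{jin} use to escape saddle points. Here the potential varies with time, the drift is discontinuous, and the state has no a priori bound.

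\begin{lemma}\label{le:spread}
There is $\varepsilon_0\in[1/C,1]$ with the following property. Fix $s\ge0$. Let $\tau,\omega\in(0,1]$, $\rho>0$, $\gamma\in\R$, and a unit vector $v$ be $\mathcal F_s$-measurable. Let $\mathcal E$ be the event that $s+\tau\le\zeta$,
\[
 \int_s^{s+\tau}(1+\|x\|^2)\le\varepsilon_0\omega,\qquad\text{and}\qquad
 \frac1\tau\int_s^{s+\tau}(v^\top x-\gamma)^2\le\rho^2.
\]
Put $\psi(t)\doteq\int_0^t\exp(r\Lambda(s))\,\dd r$. Whenever $s<\zeta$ and $v^\top\exp(-\tau H(s))v\ge\omega$,
\begin{equation}\label{eq:spread}
 \Prob(\mathcal E\mid\mathcal F_s)\le\frac{2\sqrt\tau}{\omega\sigma}\left(D+\frac{\rho}{\psi(\tau/2)}\right).
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\mathcal F_s$, shift time so that $s=0$, and let $S,H,\Lambda$ denote the values at time $0$. On $[0,\tau]$, the drift of $x$ equals $-Sx+a+\Phi[x]+\delta$, where $a$ is a constant vector and
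\begin{align*}
 \Phi[x](t)={}&-J_h(x(t))^\top\Bigl(k_ph(x(t))+k_i\int_0^th(x)\Bigr)\\
 &-T^\top T\Bigl((\kappa+1/\mu)x(t)+k_i\int_0^tx\Bigr),\\
 \delta(t)={}&d(t)+T^\top\Bigl(w(t)/\mu+k_i\int_0^tw\Bigr),\qquad\|\delta(t)\|\le D.
\end{align*}
Suppose that two paths $x,x'$ satisfy $\int_0^\tau(1+\|x\|^2)\le1$ and $\int_0^\tau(1+\|x'\|^2)\le1$. Since $h$ is quadratic,
\[
 \|\Phi[x](t)-\Phi[x'](t)\|\le l(t)\sup_{r\le t}\|x(r)-x'(r)\|,
\]
where $l\doteq C_1(1+\|x\|^2+\|x'\|^2)$ and $1\le C_1\le C$. We take $\varepsilon_0\doteq1/(8C_1)$.

Write $B(t)-B(0)=Zvt/\sqrt\tau+B^\perp(t)$ on $[0,\tau]$, where
\[
 Z\doteq v^\top(B(\tau)-B(0))/\sqrt\tau
\]
is standard normal and independent of $B^\perp$. Condition also on $B^\perp$, and consider two outcomes $(Z,x)$ and $(Z',x')$ in $\mathcal E$ with $Z\ge Z'$. For these paths, $\int_0^\tau l\le\omega/4$. With $\chi\doteq\sigma(Z-Z')/\sqrt\tau$, their difference is
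\begin{align*}
 \Delta(t)&=\chi\int_0^t\exp(-rS)v\,\dd r+\Delta_1(t),\\
 \Delta_1(t)&\doteq\int_0^t\exp(-(t-r)S)\bigl(\Phi[x]-\Phi[x']+\delta-\delta'\bigr)(r)\,\dd r.
\end{align*}
The number $\Delta^*\doteq\sup_{0<t\le\tau}\|\Delta(t)\|/\psi(t)$ is finite, because $\Delta$ is Lipschitz and $\Delta(0)=0$. We have $\|\exp(-rS)\|\le\exp(r\Lambda)$ and $\exp((t-r)\Lambda)\psi(r)\le\psi(t)$. Hence
\[
 \|\Delta_1(t)\|\le(2D+\omega\Delta^*/4)\psi(t).
\]
It follows that $\Delta^*\le\chi+2D+\Delta^*/4$. Thus $\Delta^*\le\frac43(\chi+2D)$, and $\|\Delta_1(t)\|\le(\omega\chi/3+3D)\psi(t)$.

Since $H\succeq0$, the hypothesis gives $v^\top\exp(-rS)v\ge\omega\exp(r\Lambda)$ for all $r\le\tau$. Therefore,
\[
 v^\top\Delta(t)\ge\bigl(\tfrac23\omega\chi-3D\bigr)\psi(t).
\]
The mean square of $v^\top\Delta$ on $[0,\tau]$ is at most $4\rho^2$. Hence $|v^\top\Delta(t)|\le3\rho$ at some $t\in[\tau/2,\tau]$, and
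\[
 Z-Z'\le\frac{9\sqrt\tau}{2\omega\sigma}\left(D+\frac\rho{\psi(\tau/2)}\right).
\]
Under the conditional law, $\mathcal E$ thus confines $Z$ to an interval of this length. The density of $Z$ is at most $1/\sqrt{2\pi}$, which proves \eqref{eq:spread}.
\end{proof}

\begin{lemma}\label{le:curv}
Let $t\ge1$ and $\zeta\le t$, and suppose that $x$ is bounded by a deterministic constant on $[0,\zeta]$. Then
\begin{equation}\label{eq:curv}
 \E\int_0^\zeta\Lambda^{3/2}\le C\Bigl(\Theta^6t+\E W(\zeta)+\E\int_0^\zeta\|x\|^4\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda_0\doteq C_0\Theta^4$, where $C_0\ge1$ is a universal constant. Fix $s$, and suppose that $s<\zeta$ and $\Lambda=\Lambda(s)\ge\Lambda_0$. Apply Lemma~\ref{le:spread} with a measurably chosen unit vector $v\in\ker H(s)$ and
\[
 \omega=1,\qquad\gamma=0,\qquad\tau=\Lambda^{-3/4},\qquad\rho=\tau^{-1/2}.
\]
The last condition defining $\mathcal E$ then follows from the preceding one, and
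\[
 \Prob(\mathcal E\mid\mathcal F_s)\le\frac2\sigma\left(D\Lambda^{-3/8}+\frac{\Lambda}{\exp(\Lambda^{1/4}/2)-1}\right).
\]
By \eqref{eq:theta}, this is at most $1/2$ if $C_0$ is large enough.

Introduce the maximal function
\[
 M(s)\doteq\sup_{r>0}\frac1r\int_s^{s+r}(1+\|x\|^2)\mathbf 1_{[0,\zeta]}.
\]
Outside $\mathcal E$, either $\zeta<s+1$ or $M(s)>\varepsilon_0\Lambda(s)^{3/4}$. Including the case $\Lambda(s)<\Lambda_0$, we obtain
\[
 \Lambda(s)^{3/2}\mathbf 1_{\{s<\zeta\}}\le\Lambda_0^{3/2}
 +2\,\E\bigl[\varepsilon_0^{-2}M(s)^2+\Lambda(s)^{3/2}\mathbf 1_{\{s<\zeta<s+1\}}\bigm|\mathcal F_s\bigr].
\]
Take expectations and integrate over $s\in[0,t]$. The first term contributes $C\Theta^6t$. For the second, the one-sided Hardy--Littlewood inequality gives, on each path,
\[
 \int_0^tM^2\le4\int_0^\zeta(1+\|x\|^2)^2.
\]
The third term involves only $s\in I\doteq[\max\{0,\zeta-1\},\zeta]$. For such $s$, the integrator equation gives $\Lambda(s)\le\Lambda(\zeta)+C\int_I(1+\|x\|^2)$. By \eqref{eq:cone} and the Cauchy--Schwarz inequality,
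\[
 \Lambda(s)^{3/2}\le1+\Lambda(s)^2\le C\Bigl(1+W(\zeta)+\int_I\|x\|^4\Bigr).
\]
Adding the three contributions proves \eqref{eq:curv}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:g} and~\ref{as:h} hold. For all $k_p,k_i,\mu,\sigma>0$, all $\kappa\in\R$, every initial state, and every bounded disturbance, solutions of \eqref{eq:plant}--\eqref{eq:control} do not explode. For all $t\ge1$,
\begin{align}
 \E\|Y(\pi_t)-\bar y\|^2&\le C'\Theta^6/t,\label{eq:feas}\\
 \E F(\pi_t)-F^\star&\le C\Theta^6+C'/t.\label{eq:cost}
\end{align}
\end{theorem}
\begin{proof}
Let $\zeta$ be as in Lemma~\ref{le:curv}. All the quantities below are then bounded, and the stochastic integral in \eqref{eq:diss} has mean zero. Thus
\[
 \E\Bigl[W(\zeta)+\int_0^\zeta\bigl(c\|x\|^4+N+\ell-F(\pi)\bigr)\Bigr]
 \le W(0)+Ct+C\,\E\int_0^\zeta\Lambda^{4/3}.
\]
For every $a>0$, we have $\Lambda^{4/3}\le a\Lambda^{3/2}+a^{-8}$. Apply Lemma~\ref{le:curv}. A choice of $a$ that is inverse polynomial in $\Gamma$ makes the coefficients of $\E W(\zeta)$ and $\E\int\|x\|^4$ on the right at most $1/2$ and $c/2$. Moving these terms to the left gives
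\begin{equation}\label{eq:master}
 \E\Bigl[\tfrac12W(\zeta)+\int_0^\zeta\bigl(\tfrac c2\|x\|^4+N+\ell-F(\pi)\bigr)\Bigr]\le W(0)+C\Theta^6t.
\end{equation}
Now $W(0)\le C'$ and $\frac c4\|x\|^4+\ell-F(\pi)\ge-C'$. Therefore,
\begin{equation}\label{eq:bounds}
 \E W(\zeta)+\E\int_0^\zeta(\|x\|^4+N)\le C'\Theta^6t.
\end{equation}

Take $\zeta$ to be the minimum of $t$ and the first time at which $\|x\|=R$. For large $R$, \eqref{eq:bounds} gives $\Prob(\zeta<t)\le C'\Theta^6t/R^2$. Since $u$ remains finite as long as $x$ is bounded, there is no explosion. The integrands in \eqref{eq:master} and \eqref{eq:bounds} are bounded below. Letting $R\to\infty$, Fatou's lemma extends both inequalities to $\zeta=t$.

By \eqref{eq:emp},
\[
 k_it\,(Y(\pi_t)-\bar y)=\bigl(u(t)-k_it\bar y\bigr)-u(0),
\]
so \eqref{eq:bounds} implies \eqref{eq:feas}. Choosing $\pi$ with $F(\pi)=F^\star$ in \eqref{eq:master}, and using \eqref{eq:emp}, gives \eqref{eq:cost}.
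\end{proof}

The offset in \eqref{eq:cost} does not depend on the size of the cost. It can therefore be made negligible without retuning the controller.

\begin{corollary}\label{co:opt}
Let $\varepsilon\in(0,1)$, and run the loop with $f,g$ multiplied by $\theta=2C\Theta^6/\varepsilon$, where $C\ge1$ is the constant in \eqref{eq:cost}. For all $t$ exceeding a polynomial in $\Gamma'$, $\Theta$, and $1/\varepsilon$, we have, in terms of the original cost,
\[
 \E\|Y(\pi_t)-\bar y\|^2\le\varepsilon^2,\qquad\E F(\pi_t)\le F^\star+\varepsilon.
\]
\end{corollary}
\begin{proof}
The scaling leaves $\Gamma$, $\Theta$, and $\mathcal R$ unchanged, and multiplies $\Gamma'$ by at most $\theta$. Apply Theorem~\ref{th:main} and divide \eqref{eq:cost} by $\theta$.
\end{proof}

\begin{remark}\label{re:cert}
Suppose that a vector $u^\star$ certifies a solution $x^\star$, in the sense that $\|x-x^\star\|^2\le u^{\star\top}(Y(x,0,w)-\bar y)$ for all $x$ and all $w\in\conv\mathcal C$. Then \eqref{eq:feas} gives
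\[
 \frac1t\,\E\int_0^t\|x-x^\star\|^2\le C'\|u^\star\|\,\Theta^3t^{-1/2}.
\]
\end{remark}

\begin{remark}
A result for every initial state requires noise. For $f=0$, $p=0$, and $h(x)=x^2-1$, the noiseless and undisturbed loop started at $x=0$ remains there.
\end{remark}

\subsection{Comparison with other methods}
It is classical that averaging the global minimizers of a Lagrangian during dual ascent solves a convexified problem. See \cite{larsson}, and \cite{blackwell} for the related approachability principle. Low-memory semidefinite solvers such as \cite{yurtsever} perform a global minimization of this kind by an eigenvector computation. The plant \eqref{eq:plant} has no such inner solver. It follows a local gradient, and the multipliers may move faster than it does.

The Burer--Monteiro method is local, but it replaces $x$ by an $n\times r$ matrix. Its general landscape guarantee requires $r(r+1)/2>m$, together with regularity and genericity conditions \cite{boumal}, and this order of $r$ is necessary \cite{waldspurger}. Corollary~\ref{co:opt} uses $r=1$, even when every optimal matrix has high rank. The two statements are compatible because the trajectory need not settle at a critical point.

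\section{Convergence of the state and limits of the method}\label{sec:limits}
The relaxation also describes what the loop leaves undetermined.

\begin{theorem}\label{th:iff}
In the setting of Theorem~\ref{th:main}, fix a unit vector $v$ and $\gamma\in\R$, and let $\varphi(x)\doteq(v^\top x-\gamma)^2$.
\begin{enumerate}
\item[(i)] If $\pi[\varphi]=0$ for every $\pi\in\mathcal R$, then $\lim_{t\to\infty}\frac1t\E\int_0^t\varphi(x)=0$.
\item[(ii)] Otherwise, $\liminf_{t\to\infty}\frac1t\E\int_0^t\varphi(x)>0$.
\end{enumerate}
In particular, $\frac1t\E\int_0^t\|x-x^\star\|^2\to0$ if and only if every point of $\mathcal R$ has $\xi=x^\star$ and $\Sigma=0$.
\end{theorem}
\begin{proof}
The time average of $\varphi(x)$ is $\pi_t[\varphi]$. By \eqref{eq:proper}, the set of relaxed points with $\|Y-\bar y\|\le1$ is compact. Outside this set, $\pi[\varphi]$ is at most a constant times $\|Y(\pi)-\bar y\|$. In case (i), for every $\varepsilon>0$ there is therefore $K_\varepsilon$ such that
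\[
 \pi[\varphi]\le\varepsilon+K_\varepsilon\|Y(\pi)-\bar y\|
\]
for all relaxed points. The claim follows from \eqref{eq:feas}.

Consider case (ii). If $\pi[\varphi]>0$ throughout $\mathcal R$, compactness gives a positive lower bound whenever $\|Y(\pi)-\bar y\|$ is small, and \eqref{eq:feas} again suffices. Otherwise, $\mathcal R$ contains a point with $\pi[\varphi]=0$ and a point with $\pi[\varphi]>0$. Their equal mixture is a point of $\mathcal R$ with $v^\top\Sigma v>0$. Use this point to define $N$ in \eqref{eq:W}.

Let $\bar v\doteq\Sigma v/\sqrt{v^\top\Sigma v}$ and $a\doteq v^\top\bar v>0$. Since $\bar v\bar v^\top\preceq\Sigma$, we have $\bar v^\top H\bar v\le2N$. The inequality $(1-\exp(-r))^2\le r$ for $r\ge0$ gives
\[
 \|(I-\exp(-\tau H/2))\bar v\|^2\le\tau N.
\]
If $\tau N\le a^2/4$, it follows that $\bar v^\top\exp(-\tau H/2)v\ge a/2$, and hence
\[
 v^\top\exp(-\tau H)v\ge\omega\doteq a^2/(4\|\bar v\|^2).
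\]
At such times we apply Lemma~\ref{le:spread}, with $\zeta=\infty$ and $\rho\doteq\omega\sigma\sqrt\tau/32$. Since $\psi(\tau/2)\ge\tau/2$, the bound \eqref{eq:spread} is at most $2D\sqrt\tau/(\omega\sigma)+1/8$. This is at most $1/4$ for small $\tau$.

Choose $s$ uniformly in $[0,t]$, independently of the trajectory. By \eqref{eq:bounds} and Markov's inequality, each of the events
\[
 \tau N(s)>a^2/4,\qquad\int_s^{s+\tau}(1+\|x\|^2)>\varepsilon_0\omega
\]
has probability $O(\tau)$, uniformly in $t\ge1$. Fix $\tau$ so small that these probabilities also sum to at most $1/4$. With probability at least $1/2$, the mean of $\varphi(x)$ over $[s,s+\tau]$ then exceeds $\rho^2$. Consequently, $\frac1t\E\int_0^{t+\tau}\varphi(x)\ge\rho^2/2$ for all $t\ge1$, which proves (ii).

The last assertion follows by applying (i) and (ii) to each coordinate.
\end{proof}

\begin{remark}
The criterion is unaffected by the cost and by the disturbance. For feasible problems, it is also independent of the gains. In case (i), the loop rejects persistent noise and disturbances completely in time average. Part (ii) excludes exact concentration, but allows the state to remain in a small neighborhood of a solution.

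The theorem also distinguishes the two controllers of \cite{source}. For the static controller, $\mathcal R$ depends on $h$ alone. For feasible problems, the integrator of the dynamic controller adds the constraint $T\xi\in\conv\mathcal C$.
\end{remark}

Next, we show that the quadratic functions cannot be replaced by any larger linear space of twice continuously differentiable functions.

\begin{proposition}\label{pr:trap}
Let $\phi\in C^2(\R^n)$ not be a polynomial of degree at most two. There are a scalar constraint $h$, equal to $\pm\phi$ plus a quadratic, and constants $\varepsilon,K>0$ with the following properties. The equation $h=0$ is feasible. For $f=0$, $p=0$, $d=0$, $x(0)=0$, $\nu(0)>0$, and all positive gains,
\[
 \Prob\bigl(h(x(t))\ge\varepsilon\ \text{for all }t\bigr)\ge1-\frac{K\sigma^6}{k_i\nu(0)}.
\]
\end{proposition}
\begin{proof}
Let $\phi_0$ be $\phi$ minus its second-order Taylor polynomial at $0$. After a change of sign if necessary, $\phi_0(x^\star)<0$ at some $x^\star$. Put $h(x)\doteq\phi_0(x)+\varepsilon(1+\|x\|^2)$, with $\varepsilon>0$ chosen so that $h(x^\star)=0$.

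On some ball $\|x\|\le r$, we have $h\ge\varepsilon$ and $x^\top\nabla h\ge\varepsilon\|x\|^2$. Until $x$ leaves this ball, $\lambda(t)\ge\nu(0)+k_i\varepsilon t$, and the drift of $\|x\|^6$ is at most
\[
 -6\varepsilon\lambda\|x\|^6+3(n+4)\sigma^2\|x\|^4\le\frac{(n+4)^3\sigma^6}{9\varepsilon^2\lambda^2}.
\]
Integrating over $t\ge0$ and stopping at the exit time bounds the probability of exit by $(n+4)^3\sigma^6/(9r^6\varepsilon^3k_i\nu(0))$.
\end{proof}

The trap is local, so no growth condition at infinity removes it.

\section{Discrete-time implementation}\label{sec:euler}
A bound in continuous time need not be a bound on computation. We therefore consider the explicit scheme
\begin{equation}\label{eq:euler}
 x_{k+1}=x_k+\eta\,b(x_k,u_k,w_k)+\sigma\sqrt\eta\,G_k,\qquad
 u_{k+1}=u_k+\eta k_i\,y(x_k,w_k).
\end{equation}
Here $b$ and $y$ are given by \eqref{eq:plant}--\eqref{eq:control}, $w_k\in\prox_{\mu g}(Tx_k+\mu\alpha_k)$ is selected measurably, and the $G_k$ are independent standard Gaussian vectors. We take $\bar d=0$. Let $\hat\pi$ be the empirical point of the first $t/\eta$ iterates, where $t/\eta$ is an integer.

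\begin{theorem}\label{th:euler}
Let $t\ge1$ and $\delta\in(0,1)$. If $1/\eta$ exceeds a universal polynomial in $\Gamma'$, $t$, $1/\sigma$, and $1/\delta$, there is an event $\Omega$ of probability at least $1-\delta$ such that
\[
 \E\bigl[\mathbf 1_\Omega\|Y(\hat\pi)-\bar y\|^2\bigr]\le C'\Theta^6/t,\qquad
 \E\bigl[\mathbf 1_\Omega(F(\hat\pi)-F^\star)\bigr]\le C\Theta^6+C'/t.
\]
\end{theorem}
\begin{proof}
Realize $\sqrt\eta\,G_k$ as the increments of $B$. For $s\in[k\eta,(k+1)\eta)$, define
\[
 x(s)\doteq x_k+(s-k\eta)b(x_k,u_k,w_k)+\sigma(B(s)-B(k\eta)),\qquad w(s)\doteq w_k.
\]
Let $u(s)\doteq u_0+k_i\int_0^sy(x,w)$. Given $R>2\max\{\|x_0\|,\|\xi\|,1\}$, let $\zeta$ be the first time at which $s=t$, or $\|x(s)\|=R$, or the Brownian increment within the current step reaches norm $\eta^{1/4}$.

Write $P$ for polynomials in $\Gamma'$, $R$, and $t$. Up to time $\zeta$, the quantities $u_k$, $u(s)$, and $b(x_k,u_k,w_k)$ are bounded by $P$. For fixed $w$, the maps $b$ and $y$ are $P$-Lipschitz on this region. We obtain successively
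\[
 \|x(s)-x_k\|\le P\eta^{1/4},\qquad\|u(s)-u_k\|\le P\eta^{1/4},\qquad\|d(s)\|\le P\eta^{1/4},
\]
where $d(s)\doteq b(x_k,u_k,w_k)-b(x(s),u(s),w_k)$.

For inverse polynomial $\eta$, the interpolation thus satisfies the differential equations of the loop with $\|d\|\le\sigma$. It also satisfies \eqref{eq:prox}, with the constant increased by at most one. The proximal step entered our analysis only through \eqref{eq:prox} and $w\in\conv\mathcal C$, and the new disturbance at most doubles $\Theta$. Hence \eqref{eq:master} and \eqref{eq:bounds} hold for this $\zeta$.

Put $\Omega\doteq\{\zeta=t\}$. By \eqref{eq:bounds} and the Gaussian maximal inequality,
\[
 \Prob(\Omega^c)\le\frac{C'\Theta^6t}{R^2}+\frac{2nt}{\eta}\exp\Bigl(-\frac1{2n\sqrt\eta}\Bigr).
\]
The integrand in \eqref{eq:master} is at least $-C'$. With this last constant, choose first $R$ and then $1/\eta$ polynomially large, so that $\Prob(\Omega^c)\le\min\{\delta,1/C'\}$. Restricting \eqref{eq:master} to $\Omega$ increases its right-hand side by at most $t$. Both claimed bounds now follow for the interpolation, as in Theorem~\ref{th:main}. On $\Omega$, its output and cost differ from those of $\hat\pi$ by at most $P\eta^{1/4}$, which we make smaller than $1/t$.
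\end{proof}

\section{Examples}\label{sec:examples}
In this section, convergence of the state is meant in the sense of Theorem~\ref{th:iff}.

\subsection{Semidefinite programming with one vector}
Consider $\min\langle M_0,X\rangle$ subject to $\langle M_j,X\rangle=b_j$ and $X\succeq0$, with a nonempty bounded feasible set. By the theorem of the alternative, a combination of $M_1,\dots,M_m$ is positive definite. Take $f(x)=x^\top M_0x$, $h_j(x)=x^\top M_jx-b_j$, and $p=0$.

Scale the cost as in Corollary~\ref{co:opt}. The average of $x_kx_k^\top$ along \eqref{eq:euler} is then $\varepsilon$-feasible and $\varepsilon$-optimal in the sense of Theorem~\ref{th:euler}. The number of steps is polynomial in $\Gamma'$, $1/\varepsilon$, $1/\sigma$, and $1/\delta$, and the state consists of $n+m$ numbers. We have not optimized the polynomial and claim no speed advantage over specialized solvers.

\subsection{Distance-based formations}
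Suppose that agents must attain prescribed, realizable distances from some neighbors and from fixed anchors, and that each agent is joined to an anchor by a path. Let $h$ collect the errors in the squared distances, with $f=0$ and $p=0$. The sum of these errors has a positive definite Hessian, so Assumption~\ref{as:h} holds. The loop is distributed, with one integrator per edge.

A random placement $(X_i)$ whose moments belong to $\mathcal R$ gives a realization $(\E X_i,\,X_i-\E X_i)$ in a higher-dimensional space, where the second component carries the $L^2$ norm. Conversely, a realization $(\xi_i,r_i)$ gives the random placement $X_i=\xi_i+(r_i^\top G)v$, with $G$ standard Gaussian and $v$ a fixed unit vector. By Theorem~\ref{th:iff}, the agents converge to a target placement if and only if it is the only realization in every dimension. This is the unique localizability of So and Ye \cite{soye}.

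For instance, place one target at $x^\star=(0,1)$ and anchors at $(\pm1,0)$ and $(0,a)$. For $a=0$, the mirror image $(0,-1)$ is a nondegenerate minimum of $\|h\|^2$. For small $a>0$, it persists as a local minimum with $h\ne0$. Under proportional control, the mean time to leave it grows exponentially in $1/\sigma^2$ \cite{fw}. On the other hand, the barycentric coordinates $u^\star$ of $x^\star$ with respect to the anchors satisfy $u^{\star\top}h(x)=\|x-x^\star\|^2$. By Remark~\ref{re:cert}, undisturbed PI control reaches any fixed accuracy in time $O(\log^6(1/\sigma))$ as $\sigma\to0$.

\subsection{Shidoku and polynomial equations}
Encode a solvable $l\times l$ Sudoku by $l^3$ binary variables. Let $T=I$, and let $g$ be the indicator of $\{0,1\}^{l^3}$, so that the proximal step is rounding. Let $h$ contain the clues, the linear constraints for cells, rows, columns, and blocks, and the equation $\|x\|^2=l^2$.

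A point of $\mathcal R$ consists of a solution $\xi$ of the linear programming relaxation and a covariance with $\tr\Sigma=l^2-\|\xi\|^2$. The loop therefore converges to the solution exactly when that relaxation has no other point. This holds for every puzzle that can be completed by repeatedly filling a cell with a single candidate, including the grid drawn in \cite{source}. The quartic encoding used in that paper is not covered directly.

More generally, let real polynomials $P_j$ have a single common real zero $x^\star$. By the real Nullstellensatz, there is $k$ such that, for each $i$, $(x_i-x_i^\star)^{2^k}$ plus a sum of squares belongs to their ideal. Let $2r$ bound the degrees in these identities. Introduce one variable for each nonconstant monomial of degree at most $r$. Impose the quadratic relations among these monomials and $1$, and all multiples of the $P_j$ by monomials up to total degree $2r$. Add a sufficiently large sphere constraint with a slack variable.

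Each point of $\mathcal R$ defines a linear functional on polynomials of degree at most $2r$. It is nonnegative on squares and vanishes on the imposed multiples. It thus vanishes on $(x_i-x_i^\star)^{2^k}$ and, by repeated use of Cauchy--Schwarz, on $(x_i-x_i^\star)^2$. This is the known finite convergence of moment relaxations \cite{llr}. By Theorem~\ref{th:iff}(i), PI control of the enlarged system drives the original variables to $x^\star$, for all gains and all initial states. The enlarged system has $n^{O(r)}$ variables, and $r$ may be large.

\section{Conclusions}\label{sec:conc}
With quadratic constraints and any amount of noise, PI control of the multipliers enforces the constraints of the semidefinite relaxation in time average, and optimizes over them when the cost is scaled. This holds for all gains, with nonconvex proximal maps, and under bounded disturbances. The relaxed feasible set determines exactly which components of the state converge. For design, the results favor rewriting constraints as quadratic equations and adding redundant ones that tighten the relaxation.

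Our guarantees concern time averages of a noisy loop. We do not know whether the noise can be omitted for almost every initial state, or whether the state converges almost surely when $\mathcal R$ is a single point with zero covariance.

\end{document}
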